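# Undecidable convergence of an interior Newton method for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior Newton method of Coleman and Liu converges globally under compactness and nondegeneracy assumptions. We ask from which starting points it finds the solution when nondegeneracy fails at a single vertex, and we show that this is undecidable. Fix any admissible parameters, with the step fraction and the switching constant rational. Then there is a rational linear program, with compact level sets, a unique solution and exactly one degenerate feasible point, on which the method in exact arithmetic simulates a prescribed counter machine. The input is encoded in a rational starting point. The iterates converge to the solution if the machine halts, and to a nonoptimal vertex if it does not. It follows that even the successful runs have no computable iteration bound. These results hold for both versions of the method. If the linear program may vary with the input, undecidability persists for starting points arbitrarily close to the central path.

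**Key words.** linear programming – interior method – Newton method – dogleg method – degeneracy – undecidability

## 1. Introduction

The problem treated in this paper is the linear program

$$\min_x\{q(x)=c^Tx\}\quad\text{subject to } Ax=b \text{ and } x\ge0, \tag{1}$$

where $A\in\Re^{m\times n}$ has rank $m$. A feasible point $x$ is *degenerate* if $A\,\mathrm{diag}(x)A^T$ is singular.

Coleman and Liu [6] introduced an interior Newton method for quadratic programs, of which (1) is the simplest case. Each iteration computes a trust region direction and a scaled steepest descent direction, shortens both to stay interior, and selects one by comparing model values. They prove global convergence for a basic algorithm and for a modified one used in their experiments. They assume a compact level set that contains no degenerate point, together with strict complementarity. Suppose that these conditions fail at just one vertex. From which starting points does the method still find the solution, and how long can it take?

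Two lines of earlier work bear on this question. The first concerns Dikin's affine-scaling method [8]. Tsuchiya and Muramatsu [17] prove that it converges on degenerate linear programs if each step goes a fixed fraction, at most $2/3$, of the way to the boundary. Mascarenhas [12] shows that it can converge to a nonoptimal point for the fraction $0.999$, and Terlaky and Tsuchiya [15] extend this to fractions above about $0.91$. Related methods can behave chaotically [4] or stay near nonstationary boundary points for a long time [5].

The second line asks how hard it is to predict an algorithm. Fearnley and Savani [11], following [1] and [10], show that predicting the simplex method with Dantzig's rule is PSPACE-complete. PSPACE-hardness also holds for Wolfe's method [9]. These methods are finite, so their behavior is decidable. Undecidability is known for general piecewise affine iterations [3] and for replicator dynamics in general matrix games [2], but those systems need not decrease an objective function. We have not found the degenerate case of the algorithms in [6] treated in the literature.

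We show that, on one fixed linear program with a single degenerate point, both algorithms of [6] can execute a counter machine at one instruction per iteration. They converge to the solution if the machine halts, and to the nonoptimal degenerate vertex otherwise (Theorem 2). Thus convergence to the solution is undecidable, and the successful runs have no computable iteration bound (Corollary 1). In contrast to affine scaling, short steps do not help: such a program exists for every rational step fraction in $(0,1)$ and every rational switching constant. If the program may vary with the input, the starting point can be placed in any prescribed neighborhood of the central path (Theorem 3). All results concern exact arithmetic and specially chosen starting points.

Storing counters as exponents is a standard device (see, for example, [3]), and repeating constraints to position the central path is an idea from [7]. The features particular to this method are that its model comparison can serve as an exact zero test, and that its two directions can be prescribed simultaneously along a whole finite transition graph.

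Sect. 2 recalls the algorithms, and Sect. 3 shows that, for data in general position, they can fail only at a degenerate point. The linear program is constructed in Sect. 4 and analyzed in Sect. 5. Sect. 6 treats centered starting points, and Sect. 7 contains concluding remarks. One lemma is proved in the Appendix.

Superscripts $k$ count iterations and are often omitted. The norm is Euclidean, $\mathbf 1$ is a vector of ones, and $X$, $\tilde X$, $G$ are the diagonal matrices formed from $x$, $\tilde x$, $g$. Absolute values are taken entrywise. A feasible point is *interior* if $x>0$.

## 2. The algorithms

In this section, we state the algorithms of [6] for problem (1). Their parameters are

$$\rho,\gamma,\tau_1,\tau_2,\tau_3\in(0,1),\qquad \tau_\alpha\in(1,2),\qquad 0<\delta_l<\delta_u.$$

We assume that the step fraction $\rho$ (called $\tau_\rho$ in [6]) and the switching constant $\gamma$ are rational. The radii $\delta^k\in[\delta_l,\delta_u]$ may be chosen by any rule.

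### 2.1. The two directions

Let $x$ be interior and let $D=X^{1/2}$. The vector $g=c+A^Tw$ is chosen to minimize $\|Dg\|$, or equivalently so that

$$AD^2g=0. \tag{2}$$

The direction $\Delta x_{tr}$ solves

$$\min\left\{\psi(\Delta x):=c^T\Delta x+\tfrac12\Delta x^TD^{-2}|G|\Delta x\ :\ A\Delta x=0,\ \|D^{-1}\Delta x\|\le\delta\right\}. \tag{3}$$

The direction $\Delta x_g$ solves (3) among the multiples of $D^2g$:

$$\Delta x_g=-\nu D^2g,\qquad \nu=\min\left(\frac{\|Dg\|^2}{\sum_iD_{ii}^2|g_i|^3},\ \frac{\delta}{\|Dg\|}\right). \tag{4}$$

### 2.2. The step lengths

Let $\tilde x_i=x_i$ if $g_i\ge0$, and let $\tilde x_i=-1$ otherwise. Optimality is measured by

$$\theta=\frac{\|\tilde Xg\|+|\psi(\Delta x_{tr})|}{1+\|\tilde Xg\|+|\psi(\Delta x_{tr})|}.$$

With $\beta(\Delta x):=\sup\{t:x+t\Delta x\ge0\}$ and $\theta^{-1}:=0$, the step lengths are

$$\begin{aligned}\alpha_{tr}^k&=\min\big(\tau_\alpha,\ \max(\rho,1-\theta^k)\,\beta(\Delta x^k_{tr})\big),\\ \alpha_g^k&=\min\big(\tau_\alpha,\ \max(\rho,1-\theta^{k-1})\,\beta(\Delta x^k_g)\big).\end{aligned} \tag{5}$$

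### 2.3. The update

*Algorithm Interior-Newton* takes the step $\alpha_{tr}\Delta x_{tr}$ if

$$\psi(\alpha_{tr}\Delta x_{tr})\le\gamma\,\psi(\alpha_g\Delta x_g), \tag{6}$$

and takes the step $\alpha_g\Delta x_g$ otherwise.

*Algorithm Interior-Newton$_2$* differs in that some iterations use $D^k=|\tilde X^k|^{1/2}$ in (2) – (4), with $\tilde x^k$ formed from $x^k$ and $g^{k-1}$. We need only two properties of its selection rule.

**(R1)** It uses $D^k=(X^k)^{1/2}$ if $k=0$, or if iteration $k-1$ had $\psi(\alpha_{tr}\Delta x_{tr})/\psi(\Delta x_{tr})\le\min(\tau_1,\tau_2\theta^{k-1})$.

**(R2)** It uses $D^k=|\tilde X^k|^{1/2}$ only if this gives $\psi(\alpha_g\Delta x_g)/\psi(\Delta x_g)>\min(\tau_1,\tau_2t^k)$, where $t^k=\|\tilde X^kg^{k-1}\|/(1+\|\tilde X^kg^{k-1}\|)$.

## 3. Convergence away from degenerate points

In this section we show that the iterates converge, and that a nondegenerate limit is optimal. We make the following assumptions, which our linear programs will satisfy:

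**(B1)** $c>0$.

**(B2)** $n>m$, any $m$ columns of $A$ are linearly independent, and any $m+1$ columns of $\begin{bmatrix}A\\c^T\end{bmatrix}$ are linearly independent.

By **(B1)**, the level sets are compact. By **(B2)**, every vector $c+A^Tw$ has at most $m$ zero components. Hence $\psi$ is strictly convex on the null space of $A$, and $\theta>0$ at interior points. By (5), all iterates are therefore interior once $x^0$ and $x^1$ are.

The first step of the next proof is an estimate of the kind used by Tseng and Luo [16].

**Theorem 1.** *Assume **(B1)** and **(B2)**. Let $\{x^k\}$ be generated by either algorithm, with $x^0$ and $x^1$ interior. Then $q(x^k)$ is nonincreasing and $x^k$ converges to a point $x^*$. If $x^*$ has at least $m$ positive components, then it is the unique solution of (1), and $\theta^k\to0$.*

*Proof.* Each of the two directions satisfies

$$E\Delta x=-\hat g,\qquad \hat g\in c+\mathrm{range}(A^T), \tag{7}$$

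for a nonnegative diagonal matrix $E$. For $\Delta x_g$ we have $\hat g=g$. For $\Delta x_{tr}$ we have $E=D^{-2}(|G|+\lambda I)$, where $\lambda\ge0$ is the trust region multiplier. If $\lambda>0$, then $\lambda\delta^2\le-g^T\Delta x_{tr}\le\|Dg\|\delta$. So $\lambda\le\|Dg\|/\delta_l$ in all cases.

Every null vector of $A$ is a sum of null vectors of minimal support whose signs agree with its own [14]. Let $z$ be such a summand of $x^{k+1}-x^k$. By (7), $c^Tz=\hat g^Tz\le0$. Since $z$ has at most $m+1$ nonzero components, **(B2)** gives $c^Tz\ne0$. Up to scaling there are finitely many such $z$, so

$$\|x^{k+1}-x^k\|\le C_1\,(q(x^k)-q(x^{k+1}))$$

for a constant $C_1>0$. As $q\ge0$ on the feasible set, $x^k$ converges.

Now suppose that the support $\mathcal F$ of $x^*$ has at least $m$ elements. Then the columns of $A$ indexed by $\mathcal F$ have rank $m$. The entries of $D^k$ are bounded, and on $\mathcal F$ they are bounded away from zero. Since $\|Dg\|\le\|Dc\|$, the sequences $\{w^k\}$ and $\{g^k\}$ are bounded. By (4), $\nu^k$ is bounded away from zero, and

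$$-\psi(t\Delta x_g)\ge t(1-t/2)\,\nu\|Dg\|^2\qquad(0\le t\le2). \tag{8}$$

By (6), $q(x^k)-q(x^{k+1})\ge-\gamma\psi(\alpha_g\Delta x_g)\ge 0$. Hence $\psi(\alpha_g\Delta x_g)\to0$.

We claim that $D^kg^k\to0$. When $D^2=X$, we have $\nu\beta(\Delta x_g)\ge1/\|g\|$. So $\alpha_g\nu$ is bounded away from zero, and (8) with $t=\alpha_g\le\tau_\alpha<2$ proves the claim along these iterations. In the other iterations,

$$\|D^kg^k\|^2\le\|D^kg^{k-1}\|^2\le\|\tilde X^kg^{k-1}\|\,\|g^{k-1}\|.$$

If $\|D^kg^k\|$ stayed away from zero along a subsequence of them, so would $t^k$. Then **(R2)** and (8) with $t=1$ would contradict $\psi(\alpha_g\Delta x_g)\to0$.

It follows that $g_i^k\to0$ for $i\in\mathcal F$. Hence $g^k$ converges to a vector $g^*=c+A^Tw^*$ that vanishes on $\mathcal F$. For the trust region direction and $i\in\mathcal F$,

$$|\hat g_i|\le(|g_i|+\lambda)\,\delta_u/D_{ii}\longrightarrow0,$$

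so $\hat g^k\to g^*$ as well. If $g_i^*<0$, then (7) shows that $x_i^k$ eventually increases at every iteration. This would put $i$ in $\mathcal F$, a contradiction. Thus $g^*\ge0$, and $x^*$ is optimal.

Every solution is supported on the zero set of $g^*$, whose columns are independent. So the solution is unique. Finally, $\tilde X^kg^k\to0$ and $|\psi(\Delta x_{tr})|\le\delta_u\|Dg\|\to0$, so $\theta^k\to0$. □

## 4. Construction of the linear program

In this section, we first fix a machine and describe the behavior wanted of a single variable. We then show that finitely many such variables can be combined into a linear program.

### 4.1. Counter machines

A counter machine has counters $1,\dots,J$, which hold nonnegative integers, and a finite set $\mathcal S$ of instructions. One instruction $h$ halts. Every other instruction $s$ is of one of three kinds:

- a *jump*: go to $s^+$;
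- an *increment* of counter $j$: add one and go to $s^+$;
- a *test* of counter $j$: if it is positive, subtract one and go to $s^+$; otherwise go to $\hat s$.

On input $\iota$, the machine starts at an instruction $s_0$, with $\iota$ in counter 1 and zero in the others. Every recursively enumerable set $\mathcal H$ of nonnegative integers is the set of inputs on which some counter machine halts [13]. We fix $\mathcal H$ and such a machine. We may assume that it begins by moving its input, one unit at a time, to another counter.

Let $\mathcal T$ be the set of tests and let $\hat{\mathcal T}:=\{\hat s:s\in\mathcal T\}$. By inserting jumps, and one test that is never executed, we arrange the following:

- the instructions $\hat s$ are distinct jumps, none is of the form $t^+$, and $s_0$ is one of them;
- $s^+\ne s$ for every $s$, and $s$, $s^+$, $\hat s^+$ are distinct for every test $s$.

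We put $h^+:=f$, a new symbol, and define

$$\mathcal R:=\mathcal S\setminus\hat{\mathcal T},\qquad \mathcal I:=\hat{\mathcal T}\cup\{h\}.$$

We also write $[s]:=s$ for $s\in\mathcal R$, and $[\hat s]:=s$ for $s\in\mathcal T$.

### 4.2. Profiles

Let $\bar u:=\rho/4$ and $0<\alpha\le\gamma\rho^2/16$. The number $\alpha$ will be the value of $\alpha_{tr}$ throughout the simulation. We use positive *rates* $r=(r_s)_{s\in\mathcal S}$ close to

$$\bar r_s:=1-\alpha\quad(s\in\mathcal R),\qquad \bar r_s:=(1-\alpha)(1-\bar u)\quad(s\in\hat{\mathcal T}). \tag{9}$$

Note that

$$\bar r_s\bar r_t\ge(1-\rho/4)^4>1-\rho\qquad\text{for all }s,t. \tag{10}$$

A *profile* $\zeta=(\xi,u,p)$ consists of numbers $\xi_t>0$ for $t\in\mathcal R\cup\{f\}$, numbers $u_s\in[-\rho,\rho]$ for $s\in\mathcal S$, and a number $p>0$. Given rates $r$, we define the following functions of the profile:

$$\xi_{\hat s}:=\xi_s(1-u_s)\quad(s\in\mathcal T),\qquad v_s:=1-r_s\frac{\xi_{s^+}}{\xi_s},\quad \tilde u_s:=\frac{|u_s|v_s}{\alpha}\quad(s\in\mathcal S). \tag{11}$$

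The profile is *admissible* if $|u_s|<\rho$ and $v_s<\rho$ for every $s$.

A profile describes one variable, whose cost is proportional to $p$. At instruction $s$ its size will be proportional to $\xi_s$. The steepest descent step should reduce it by the fraction $u_s$, and the Newton step by the fraction $v_s$. Its contribution to the comparison (6) will be measured by

$$\kappa_s:=\xi_s\left[(1-\tfrac\alpha2)\,\tilde u_sv_s-\phi_s\right],\qquad \phi_s:=\begin{cases}\gamma\,(u_s^2-\frac12|u_s|^3)&\text{if } s\notin\mathcal I,\\ u_s^2/\rho&\text{if } s\in\mathcal I.\end{cases}$$

Define the lists of primal and dual functions

$$\mathcal P:=\{\xi_t:t\in\mathcal R\}\cup\{\xi_su_s:s\in\mathcal S\},\qquad \mathcal D:=\{u_s,\ \tilde u_s:s\in\mathcal S\}.$$

By (11), the span of $\mathcal P$ contains $\xi_s$ for every $s\in\mathcal S$. Let $\Phi_r(\zeta)\in\Re^N$ be the vector with components

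$$\pi\,(d-p)\quad(\pi\in\mathcal P,\ d\in\mathcal D),\qquad \xi_f\,d\quad(d\in\mathcal D),\qquad \kappa_s\quad(s\in\mathcal S).$$

Let $e_s\in\Re^N$ be the unit vector for the component $\kappa_s$. To *scale* a profile is to multiply $\xi$ by a positive number. This multiplies $\Phi_r$ by that number and leaves $p$, $u_s$, $v_s$ and $\tilde u_s$ unchanged.

### 4.3. A spanning property

We need the following technical result, which is proved in the Appendix.

**Lemma 1.** *Let $v_s$ be defined by the rates (9) with $\alpha=0$. Suppose that*

$$F=\sum_{s\in\mathcal S}\xi_su_sL_s,\qquad L_s=\sum_{t\in\mathcal S}\big(a_{st}u_t+a'_{st}|u_t|v_t\big), \tag{12}$$

*is nonnegative in a neighborhood of $(\xi,u)=(\mathbf 1,0)$, and that $\sum_ta_{st}=0$ for every $s$. Then $a=a'=0$.*

The next lemma is the main step of the construction.

**Lemma 2.** *For every sufficiently small $\alpha>0$, the vectors $\Phi_{\bar r}(\zeta)$ with $\zeta$ admissible, together with the vectors $-e_s$ with $s\in\mathcal I$, generate $\Re^N$ as a convex cone.*

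*Proof.* If they do not, some nonzero linear functional is nonnegative on all of them. We may write this as

$$F:=\sum_{s\in\mathcal S}\big(U_su_s+V_s\tilde u_s+z_s\kappa_s\big)-pW\ge0\quad\text{for every admissible profile}, \tag{13}$$

with $z_s\le0$ for $s\in\mathcal I$. Here $U_s$ and $V_s$ are linear combinations of $\mathcal P\cup\{\xi_f\}$, and $W$ is $\sum_s(U_s+V_s)$ with its term in $\xi_f$ deleted. Since $p>0$ is arbitrary, $W\le0$, and the sum over $s$ in (13) is itself nonnegative.

We first examine the terms of first order in $u$. Let $U_s^0,V_s^0,W^0$ be the linear forms in $\xi$ obtained by setting $u=0$, and let

$$\ell_s:=\xi_{[s]}-\bar r_s\xi_{s^+}.$$

Let $\Xi$ be the open set of those $\xi$ that are admissible with $u=0$. By (10), it contains $\mathbf 1$. It also contains the point obtained from $\mathbf 1$ by changing $\xi_{[s]}$ to $\bar r_s$, and $\ell_s=0$ at that point.

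Take $u_s=\pm\varepsilon$ and $u_t=0$ for $t\ne s$. Divide the sum in (13) by $\varepsilon$ and let $\varepsilon\downarrow0$. With $\alpha':=1-\alpha/2$, we obtain

$$(V_s^0+\alpha'z_s\ell_s)\,\ell_s\ \ge\ \alpha\,\xi_{[s]}\,|U_s^0|\qquad\text{on }\Xi.$$

Since $\ell_s$ changes sign in $\Xi$, both $U_s^0$ and $V_s^0+\alpha'z_s\ell_s$ are multiples of $\ell_s$. The left side then vanishes to second order where $\ell_s=0$. Therefore

$$U_s^0=0,\qquad V_s^0=(y_s-\alpha'z_s)\,\ell_s\quad\text{for some }y_s\ge0. \tag{14}$$

Next we show that $y=z=0$. Put $Z_1:=\sum_{s\notin\mathcal I}z_s$ and $Z_2:=\sum_{s\in\mathcal I}|z_s|$. By (14),

$$W^0(\mathbf 1)=\sum_s(y_s-\alpha'z_s)P_s,$$

where $P_h=1$ and $P_s=1-\bar r_s$ for $s\neq h$. Thus $P_s=\alpha$ for $s\notin\mathcal I$, and $P_s\ge\bar u$ for $s\in\mathcal I$. So

$$0\le\sum_sy_sP_s-W^0(\mathbf 1)\le\alpha'(\alpha Z_1-\bar uZ_2). \tag{15}$$

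Now evaluate (13) at the admissible profile $\xi=\mathbf 1$, $u=\bar u\mathbf 1$, $p=\bar u$. There $v_s=\alpha$ for every $s$, and $d=p$ for every $d\in\mathcal D$. By (14), the only term in $\xi_f$ has the coefficient $-\bar r_h(y_h-\alpha'z_h)\le0$. Hence $\sum_sz_s\kappa_s\ge0$ at this profile. For $s\notin\mathcal I$, the numbers $\kappa_s$ have the common value

$$\alpha'\alpha\bar u-\gamma\bar u^2(1-\bar u/2)\le-\gamma\bar u^2/2.$$

For $s\in\mathcal I$, we have $\kappa_s\ge-\bar u^2/\rho$. It follows that $Z_1\le2Z_2/(\gamma\rho)$, and so $\alpha Z_1\le\bar uZ_2/2$. By (15),

$$Z_2=0,\qquad y=0,\qquad W^0(\mathbf 1)=0.$$

The linear form $W^0$ is nonpositive near $\mathbf 1$ and vanishes there, so it is identically zero. That is, $\sum_{s\notin\mathcal I}z_s\ell_s=0$. Comparing coefficients gives $z_t=(1-\alpha)\sum_{s:\,s^+=t}z_s$ for $t\in\mathcal R$. Hence $\sum|z_s|\le(1-\alpha)\sum|z_s|$, and $z=0$.

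By (14), $U_s$ and $V_s$ now involve only the functions $\xi_tu_t$. The same is true of $W$. Since $W\le0$ and each $u_t$ can take either sign while the others vanish, all coefficients of $W$ are zero. Thus $F$ has the form (12), with

$$(a,a')\ne0,\qquad \sum_ta_{st}=-\alpha\sum_ta'_{st}\quad\text{for every }s.$$

Suppose that this happens for a sequence $\alpha\to0$. Normalize $(a,a')$ to unit length and pass to a convergent subsequence. A fixed neighborhood of $(\mathbf 1,0)$ is admissible for all these $\alpha$, because $v_s\le\rho/2$ at that point. So the limit contradicts Lemma 1. □

From now on we fix a rational $\alpha$ for which Lemma 2 holds and

$$2\alpha\le\min(\tau_1,\tau_2/2). \tag{16}$$

### 4.4. The linear program

We use profiles $\zeta_1,\dots,\zeta_{n-1}$, divided into blocks $\mathcal B_0,\dots,\mathcal B_J$. Block $j\ge1$ will hold counter $j$, and block 0 will serve as a reference. For a number $\chi\ge1$, the functions (11) are evaluated on block $j$ with the rates

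$$r_{s,j}:=\begin{cases}\chi\,\bar r_s&\text{if $s$ increments counter } j,\\ \bar r_s/\chi&\text{if $s$ tests counter } j,\\ \bar r_s&\text{otherwise.}\end{cases}$$

In particular, block 0 always uses $\bar r$. For a function $F$ of a profile, let $\langle F\rangle_j:=\sum_{i\in\mathcal B_j}F(\zeta_i)$.

Let $K:=8/\rho^2$ and $b_0>0$. The linear program has $m=2|\mathcal S|$ constraints:

$$\begin{aligned}&\min\ q(x)=K\Big(\sum_{i<n}p(\zeta_i)\,x_i+x_n\Big)\\ &\text{subject to }\ \sum_{i<n}\big(p(\zeta_i)-d(\zeta_i)\big)x_i+x_n=b_0\quad(d\in\mathcal D),\qquad x\ge0.\end{aligned} \tag{17}$$

It satisfies **(B1)**. We require the following of the profiles:

**(C1)** $\langle\pi(d-p)\rangle_j=0$ and $\langle\xi_fd\rangle_j=-1$ for all $\pi\in\mathcal P$, $d\in\mathcal D$ and $j$.

**(C2)** If $s$ tests counter $j$, then $\langle\kappa_s\rangle_j=2$, $\langle\kappa_s\rangle_0=-(1+\chi)$, and the sums over the other blocks vanish. If $s$ is not a test, then $\langle\kappa_s\rangle_j>0$ for every $j$.

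**(C3)** For each $s$, every profile has $v_s\le\rho$, some profile has $u_s=v_s=\rho$, and some profile has $u_s\le-\bar u/2$.

**(C4)** Problem (17) satisfies **(B2)**.

The uniform bounds and the estimate (18) in the next lemma are included for use in Sect. 6.

**Lemma 3.** *Let $\eta>0$. There are an integer $n$ and rational numbers $\mu>0$, $C>0$ and $\chi_0>1$ with the following property. For every rational $\chi\in(1,\chi_0)$, there are $n-1$ rational profiles that satisfy **(C1)** – **(C4)**, on which $p$, $\xi_s$ and $|v_s|$ are at most $C$, and for which*

$$\sum_{i<n}\left(\frac{p(\zeta_i)\,\xi_{s_0}(\zeta_i)}{\mu}-1\right)^2<\eta^2. \tag{18}$$

*Proof.* By Lemma 2, there is a finite set $\mathcal Z$ of admissible profiles whose vectors $\Phi_{\bar r}$, together with the $-e_s$ for $s\in\mathcal I$, generate $\Re^N$ as a cone. We include in $\mathcal Z$ the profile $(\mathbf 1,-\bar u\mathbf 1,1)$, which is admissible. Every vector in $\Re^N$ is a combination of these generators with all coefficients at least one, as we see by first subtracting their sum. Choose a rational $\mu>0$ with

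$$(J+1)\sum_{\zeta\in\mathcal Z}\frac{\mu}{p(\zeta)\,\xi_{s_0}(\zeta)}<\eta^2.$$

For each $s\in\mathcal S$, we put one *blocking profile* in $\mathcal B_0$. It has $u_s=\rho$ and $u_t=0$ for $t\ne s$. It has $\xi_{[s]}=\bar r_s/(1-\rho)>1$, and its other free components $\xi_t$ equal one. Its value of $p$ is chosen so that $p\,\xi_{s_0}=\mu$.

This profile has $v_s=\rho$. It has $v_t<\rho$ whenever $\xi_t\le1$. The only remaining case is $s=\hat t$, and then $v_t\le\rho$ because $\bar r_t\ge\bar r_s$.

We first take $\chi=1$. We put a scaled copy of each member of $\mathcal Z$ in each block, with scale factors at least one, so that **(C1)** and **(C2)** hold. This is possible by the choice of $\mathcal Z$, since **(C2)** imposes only a lower bound for $s\in\mathcal I$. Condition **(C3)** also holds.

Next we replace each scaled copy by $M=\lceil p\,\xi_{s_0}/\mu\rceil$ copies of itself, each scaled by $1/M$. This preserves **(C1)** – **(C3)**. The $M$ copies together contribute at most $1/M$ to (18), so (18) holds by the choice of $\mu$. This fixes $n$, and $n>|\mathcal Z|\ge N-|\mathcal I|>m$.

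Now let $\chi>1$ be rational and close to one, and move each nonblocking profile to a nearby rational profile. Before this change, the vectors $e_s$ for $s\in\mathcal I$ could be completed to a basis of $\Re^N$ by vectors $\Phi$ of nonblocking profiles in any one block. They remain a basis after a small change. Solving a rational linear system therefore restores **(C1)** and **(C2)**, by rational scalings close to one. Admissibility of the nonblocking profiles, **(C3)**, (18) and a common bound $C$ all persist for sufficiently small changes.

It remains to choose the moved profiles so that **(C4)** holds. The final scaling does not affect the columns of (17). The last column of $A$ is $\mathbf 1$. The column of the blocking profile for $s$ is $p\mathbf 1$ minus a vector whose only nonzero entries are $\rho$ and $\rho^2/\alpha$, in the rows $u_s$ and $\tilde u_s$. Since $\alpha\ne\rho$, these $|\mathcal S|+1$ columns are linearly independent.

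We choose the other profiles one at a time. To preserve the independence conditions in **(B2)**, each must avoid the zero sets of finitely many nontrivial linear combinations of $p$ and the functions in $\mathcal D$. These sets are closed, and we claim that they have empty interior. Where the signs of the $u_s$ are fixed, such a combination is a rational function

$$y_0p+\sum_su_s\,(y_s\pm y'_sv_s).$$

If it vanishes on an open set, it vanishes identically. Then $y_0=0$, and taking only $u_s$ nonzero gives $y_s\pm y'_sv_s\equiv0$. As $v_s$ depends on $\xi_{s^+}$, we get $y_s=y'_s=0$. So suitable rational profiles exist in every neighborhood. □

We decrease $\chi_0$ if necessary so that every rate is at most $1-\alpha/2$.

## 5. Undecidability of convergence

In this section we run the algorithms on (17), with profiles given by Lemma 3. We first record some properties of the problem and then compute a single iteration.

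The point $\bar x:=(0,\dots,0,b_0)$ is a degenerate vertex. If a feasible $x$ has fewer than $m$ positive components, then $x-\bar x$ is a null vector of $A$ with at most $m$ nonzero components. So $x=\bar x$ by **(B2)**. Thus $\bar x$ is the only degenerate point. Moreover, $c+A^Tw$ has at most $m$ zeros, so complementarity at any other feasible point is strict. The nondegeneracy conditions of [6] therefore fail only at $\bar x$.

Subtracting $K$ times a row of $A$ from $c^T$ shows that

$$K\big(d(\zeta_1),\dots,d(\zeta_{n-1}),0\big)\in c+\mathrm{range}(A^T)\qquad(d\in\mathcal D). \tag{19}$$

It also shows that every feasible $x$ satisfies

$$q(x)=q(\bar x)+K\sum_{i<n}d(\zeta_i)\,x_i\qquad(d\in\mathcal D). \tag{20}$$

For $s\in\mathcal S$ and $\omega=(\omega_0,\dots,\omega_J)>0$, define $x(s,\omega)$ by

$$x_i=\omega_j\,\xi_s(\zeta_i)\quad(i\in\mathcal B_j),\qquad x_n=b_0.$$

By **(C1)**, this point is interior. By (17), $q(x(s,\omega))>q(\bar x)$.

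**Lemma 4.** *There is a rational $\epsilon>0$, depending only on $n$, $C$, $\alpha$ and $\delta_l$, with the following property. Suppose that iteration $k$ uses $D=X^{1/2}$ at $x^k=x(s,\omega)$, where $\max_j\omega_j\le\epsilon$. If $s=h$, suppose also that $\max_j\omega_j\le\epsilon b_0$. If $s\notin\mathcal I$, suppose that $\theta^{k-1}\ge1-\rho$. Then*

$$\theta^k\ge\frac1{1+\rho},\qquad \alpha_{tr}^k=\alpha,\qquad \frac{\psi(\alpha_{tr}\Delta x_{tr})}{\psi(\Delta x_{tr})}=\alpha(2-\alpha), \tag{21}$$

*and the next iterate is as follows.*

*(i) If $s$ tests counter $j$ and $2\omega_j<(1+\chi)\omega_0$, then $x^{k+1}=x(\hat s,\omega)$.*

*(ii) If $s=h$, then $x^{k+1}$ is interior and $q(x^{k+1})<q(\bar x)$.*

*(iii) In all other cases, $x^{k+1}=x(s^+,\omega')$ with $\omega'_j=r_{s,j}\,\omega_j$.*

*Proof.* In this proof $u_i$, $v_i$ and $\tilde u_i$ denote the values of $u_s$, $v_s$ and $\tilde u_s$ at $\zeta_i$, and sums over $i$ run over $i<n$.

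Condition **(C1)** with $\pi=\xi_su_s$ gives $AX(u,0)=0$. So (2) and (19) yield $g=K(u,0)$. By **(C3)**, some $g_i\le-K\bar u/2=-1/\rho$. Hence $\theta^k\ge1/(1+\rho)>1-\rho$.

Let $\Delta x_i:=-x_iv_i/\alpha$ for $i<n$. By (11),

$$\sum_i\big(p(\zeta_i)-d(\zeta_i)\big)\Delta x_i=-\frac1\alpha\sum_j\omega_j\big\langle(\xi_s-r_{s,j}\,\xi_{s^+})(p-d)\big\rangle_j.$$

By **(C1)**, this number is independent of $d$, and it is zero unless $s=h$. Let $\Delta x_n$ be its negative, so that $A\Delta x=0$. Taking $d=u_s$ gives

$$|\Delta x_n|\le n(C+1)C^2\max_j\omega_j/\alpha.$$

For small $\epsilon$ we thus have $|\Delta x_n|\le b_0$, and hence $\Delta x_n^2/x_n\le|\Delta x_n|$. So $\epsilon$ can be chosen, depending only on the stated quantities, so that also

$$\|X^{-1/2}\Delta x\|\le\delta_l,\qquad \sum_ix_iu_i^2\le\delta_l^2. \tag{22}$$

We have $X^{-1}|G|\Delta x=-K(\tilde u,0)$. By (19), $\Delta x$ is therefore the minimizer of the strictly convex function $\psi$ on the null space of $A$. By (22), $\Delta x_{tr}=\Delta x$. By **(C3)** and $|\Delta x_n|\le b_0$, we have $\beta(\Delta x)=\alpha/\rho$. So $\alpha_{tr}=\alpha$, and (21) follows. Moreover,

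$$-\psi(\alpha_{tr}\Delta x_{tr})=K(1-\tfrac\alpha2)\sum_ix_i\tilde u_iv_i. \tag{23}$$

For the other direction, (4), (22) and $|u_i|<1$ give $\nu K\ge1$. Condition **(C3)** gives $\beta(\Delta x_g)=1/(\nu K\rho)$. By (5), $\alpha_g\Delta x_g=-tX(u,0)$ for some $t\in[1,1/\rho]$, and $t=1$ if $\theta^{k-1}\ge1-\rho$. Thus

$$-\psi(\alpha_g\Delta x_g)=K\sum_ix_i\big(tu_i^2-\tfrac12t^2|u_i|^3\big). \tag{24}$$

From (23), (24) and the definition of $\kappa_s$,

$$\gamma\psi(\alpha_g\Delta x_g)-\psi(\alpha_{tr}\Delta x_{tr})\ \ge\ K\sum_j\omega_j\langle\kappa_s\rangle_j,$$

with equality if $s\notin\mathcal I$. By (6) and **(C2)**, the steepest descent step is taken exactly in case (i). It replaces $x_i$ by $x_i(1-u_i)=\omega_j\xi_{\hat s}(\zeta_i)$ for $i\in\mathcal B_j$.

Otherwise $x_i$ is replaced by $x_i(1-v_i)=r_{s,j}\,\omega_j\,\xi_{s^+}(\zeta_i)$, which proves (iii). For $s=h$, the new point is interior by (5), and (20) and **(C1)** give

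$$q(x^{k+1})=q(\bar x)-K(1-\alpha)\sum_j\omega_j<q(\bar x).\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Fix parameters as in Sect. 2, with $\rho$ and $\gamma$ rational, and let $\mathcal H$ be recursively enumerable. There is a rational linear program (1) with compact level sets, a unique solution $x^*$, and exactly one degenerate feasible point $\bar x$, which is a nonoptimal vertex. There are rational interior points $x^0(\iota)$, computable from $\iota$, from which both algorithms behave as follows for every choice of the radii.*

*(i) If $\iota\in\mathcal H$, then $x^k\to x^*$ and $\theta^k\to0$.*

*(ii) If $\iota\notin\mathcal H$, then $x^k\to\bar x$, and $\theta^k>1/2$ and $\alpha_{tr}^k<1/16$ for every $k$.*

*Proof.* Take (17) with $b_0=1$, using Lemma 3 with $\eta=1$ and one fixed $\chi$. Part (ii) of Lemma 4 produces a feasible point with value below $q(\bar x)$, so $\bar x$ is not optimal. The solution is unique because an optimal dual slack vector has at most $m$ zeros, and the corresponding columns are independent. Let

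$$x^0(\iota):=x(s_0,\omega),\qquad \omega_1=\epsilon,\qquad \omega_j=\epsilon\chi^{-\iota}\quad(j\ne1). \tag{25}$$

Suppose that after $k$ steps the machine is at instruction $s$ with counter values $n_1,\dots,n_J$. We claim that iteration $k$ uses $D=X^{1/2}$ and that

$$x^k=x(s,\omega),\qquad \omega_j=\omega_0\,\chi^{n_j}\quad(1\le j\le J),\qquad \max_j\omega_j\le\epsilon.$$

This holds for $k=0$, and Lemma 4 applies there because $s_0\in\mathcal I$. Whenever Lemma 4 applies at iteration $k$, (21) gives $\theta^k>\max(1/2,1-\rho)$. By (16) and **(R1)**, iteration $k+1$ then uses $D=X^{1/2}$ in both algorithms.

At a test of counter $j$, the inequality $2\omega_j<(1+\chi)\omega_0$ holds exactly when $n_j=0$. In case (iii) of Lemma 4, the ratio $\omega_j/\omega_0$ is multiplied by $\chi$ at an increment of counter $j$ and divided by $\chi$ at a test of counter $j$. It is otherwise unchanged. All rates are less than one, so the claim follows by induction.

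If the machine never halts, (21) holds for every $k$. At least every second iteration falls under case (iii) and multiplies each $\omega_j$ by at most $1-\alpha/2$. Hence $x^k\to\bar x$.

If the machine halts, Lemma 4 gives an iterate with $q(x^k)<q(\bar x)$. By Theorem 1, the sequence converges, and its limit differs from $\bar x$. The limit therefore has at least $m$ positive components, and Theorem 1 gives (i). □

**Corollary 1.** *Let $\mathcal H$ in Theorem 2 be nonrecursive, and fix either algorithm and a rule for the radii. Let $\mathcal G$ be the set of rational interior points from which the algorithm converges to $x^*$. Then $\mathcal G$ is undecidable. Moreover, there is no computable function $\varphi$ such that every run from a point of $\mathcal G$ of bit length $L$ reaches $q(x^k)<q(\bar x)$ within $\varphi(L)$ iterations.*

*Proof.* We have $x^0(\iota)\in\mathcal G$ if and only if $\iota\in\mathcal H$, which gives the first statement. From $x^0(\iota)$, we have $q(x^k)>q(\bar x)$ for as long as the machine runs. So $\varphi$ would give a computable bound on the running time of the machine on its halting inputs, and $\mathcal H$ would be recursive. □

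*Remark.* Apart from a fixed iteration limit, the stopping tests in [6] require either that $\theta^k$ be at most a tolerance or that $\alpha_{tr}^k\ge0.1$. For a tolerance in $(0,1/2)$, they are eventually met in case (i) of Theorem 2 and never met in case (ii). Without the iteration limit, termination is therefore undecidable as well.

## 6. A modification with centered starting points

The starting points in Theorem 2 lie near the degenerate vertex, so one might hope that a well-centered start avoids the difficulty. We show that it does not.

Since $c>0$, the vector $c$ is itself a strictly feasible dual slack. An interior point $x$ with $Xc=\mu'\mathbf 1$ is therefore on the central path, and

$$\|Xc-\mu'\mathbf 1\|\le\eta\,\mu'\qquad\text{for some }\mu'>0 \tag{26}$$

is the usual proximity condition of short-step path-following methods.

**Theorem 3.** *Fix parameters as in Theorem 2, a rule for the radii, and $\eta>0$. There are $m$ and $n$ for which the following problem is undecidable, for either algorithm. Given a rational linear program (1) of size $m\times n$ that satisfies **(B1)** and **(B2)** and has exactly one degenerate point, and given a rational interior point $x^0$ satisfying (26), decide whether the iterates converge to the solution.*

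*Proof.* We may assume that $\eta$ is rational. Take $\mathcal H$ nonrecursive and apply Lemma 3 with $\eta/2$. The resulting $n,\mu,C,\chi_0$, and the number $\epsilon$ of Lemma 4, do not depend on the input. Given $\iota$, choose a rational $\chi\in(1,\chi_0)$ with

$$\sqrt n\,(1-\chi^{-\iota})\,C^2/\mu\le\eta/2.$$

Profiles as in Lemma 3 can be computed by enumeration, because they exist and the required conditions are decidable for rational data. Form (17) with $b_0=\epsilon\mu$, define $x^0$ by (25), and let $\mu'=K\epsilon\mu$.

Then $c_nx_n^0=\mu'$. For $i<n$, the ratio $c_ix_i^0/\mu'$ equals $p(\zeta_i)\xi_{s_0}(\zeta_i)/\mu$ multiplied by $1$ or by $\chi^{-\iota}$. So (18) and the choice of $\chi$ give (26).

The proof of Theorem 2 applies, provided that $\max_j\omega_j\le\epsilon b_0$ when $h$ is reached. The machine first moves its input to another counter, so at least $\iota$ earlier iterations fall under case (iii) of Lemma 4. Hence $\max_j\omega_j\le\epsilon(1-\alpha/2)^\iota$ at that time. This is at most $\epsilon b_0$ for all large $\iota$. Thus, for all but finitely many $\iota$, the iterates converge to the solution if and only if $\iota\in\mathcal H$. □

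## 7. Concluding remarks

We have shown that the nondegeneracy assumptions in the convergence theory of [6] cannot be waived even at one point of a linear program. The iterates may then converge to a nonoptimal vertex, and no algorithm can determine for every rational starting point whether they will. Neither a small step fraction, nor a centered start, nor the modified scaling of Interior-Newton$_2$ removes the difficulty.

Both safeguards of the method take part in the construction. The comparison (6) performs the zero tests, since it adds model decreases from blocks of different magnitudes. Rule **(R1)** responds to the short Newton steps by keeping the scaling $X^{1/2}$, so the sign-dependent scaling is never tried during the simulation.

Our linear programs come from a separation argument, and we have not estimated their size. The simulation also relies on the exact equations **(C1)**. We have not shown that the failing starting points form a set of positive measure, and we make no claim about floating point computation. Whether the method can fail on an open set of starting points is left open.

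## Appendix: Proof of Lemma 1

Let $\ell_t=\xi_{[t]}-\bar r_t\xi_{t^+}$, with $\alpha=0$ in (9). Fix $\xi$ near $\mathbf 1$ and any $u\in\Re^{\mathcal S}$. As $\varepsilon\downarrow0$, the quotient $F(\xi,\pm\varepsilon u)/\varepsilon^2$ tends to $Q\pm R$, where

$$Q=\sum_{s,t}a_{st}\,\xi_{[s]}u_su_t,\qquad R=\sum_{s,t}a'_{st}\,\xi_{[s]}u_s|u_t|\,\frac{\ell_t}{\xi_{[t]}}.$$

Hence $Q\ge|R|$.

The row sums of $a$ vanish, so $Q=0$ at $u=\mathbf 1$. This is a minimum of $Q$, and so $\partial Q/\partial u_t=\sum_sa_{st}\xi_{[s]}$ vanishes there. As $\xi$ ranges over an open set,

$$\sum_{s:\,[s]=i}a_{st}=0\qquad(i\in\mathcal R,\ t\in\mathcal S). \tag{27}$$

By (27), $Q=0$ whenever $u_s=y_{[s]}$ for some $y\in\Re^{\mathcal R}$. So $R=0$ for these $u$. The functions $y_i|y_j|$, for $i,j\in\mathcal R$, are linearly independent, as one sees by comparing coefficients in the different orthants. Therefore

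$$\sum_{t:\,[t]=j}\Big(\sum_{s:\,[s]=i}a'_{st}\Big)\ell_t=0\qquad(i,j\in\mathcal R).$$

If $j$ is not a test, the outer sum has one term, and $\ell_j\ne0$. If $j$ is a test, then $\ell_j$ and $\ell_{\hat\jmath}$ are independent, because $j$, $j^+$ and $\hat\jmath^+$ are distinct. So (27) holds for $a'$ as well.

Consequently $L_s=0$ for $s\in\mathcal R\setminus\mathcal T$, and $L_{\hat s}=-L_s$ for $s\in\mathcal T$, coefficient by coefficient. By (11),

$$F=\sum_{s\in\mathcal T}\xi_s\big(u_s-(1-u_s)u_{\hat s}\big)L_s.$$

Consider a point near $(\mathbf 1,0)$ on the surface

$$u_{\hat s}=\frac{u_s}{1-u_s}\qquad\text{for every }s\in\mathcal T.$$

If we vary a single $u_{\hat s}$, the factor in front of $L_s$ changes sign, while the other terms of $F$ remain zero. Since $F\ge0$ and $L_s$ is continuous, $L_s=0$ on this surface.

Now fix $s\in\mathcal T$ and $t\in\mathcal R$. Take the point of the surface with $u_t=\varepsilon>0$ and $u_j=0$ for the other $j\in\mathcal R$. There the equation $L_s=0$ reads

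$$\varepsilon\,(a_{st}+a'_{st}v_t)+\frac{\varepsilon}{1-\varepsilon}\,(a_{s\hat t}+a'_{s\hat t}v_{\hat t})=0,$$

where the second term is absent if $t$ is not a test. Differentiating with respect to $\xi_{t^+}$ and $\xi_{\hat t^+}$ gives $a'_{st}=a'_{s\hat t}=0$. The functions $\varepsilon$ and $\varepsilon/(1-\varepsilon)$ are linearly independent, so $a_{st}=a_{s\hat t}=0$. Hence $a=a'=0$. □
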